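# A short proof of the triality theorem for quadratic operators, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

The triality theorem of Gao (1998) relates the extrema of a potential \(W(\Lambda u-\mu)-F(u)\) to those of its pure complementary energy. Here \(\Lambda\) is quadratic, \(F\) is linear, and \(W\) is convex or concave. As printed, the theorem is false. We prove all three of its parts, in arbitrary topological vector spaces and on prescribed neighbourhoods of an isolated critical point, under two provisos. The sign condition on the gap function must hold for the whole quadratic form at every dual point compared, and in the either–or part the stress \(DW(\Lambda u-\mu)\) must be continuous in \(u\) at the critical point. Counterexamples show that neither proviso can be omitted. The proof rests on two inequalities and uses no second derivatives. The same inequalities determine when the minimum principle holds in Banach spaces, provided that \(W\) is convex, \(DW\) is a local homeomorphism and the gap function is uniformly negative.

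**Keywords:** triality; complementary energy; gap function; non-convex variational problem; Fenchel–Young inequality.

## 1. Introduction

We consider the extrema of the total potential
\[
P(u)=W(\Lambda u-\mu)-F(u), \tag{1}
\]
where \(\Lambda\) is a quadratic operator, \(W\) is a convex or concave stored energy, \(F\) is a linear load and \(\mu\) is a parameter. The model case is a bar with the double-well energy \(\frac12\int_0^1(\frac12u_x^2-\mu)^2\,dx\).

Gao & Strang (1989) attached to such problems a Lagrangian and a gap function, whose positivity identifies global minimizers. The main theorem of Gao (1998, Theorem 8) treats both signs of the gap function, in terms of a pure complementary energy \(P^*\). For convex \(W\) and a non-negative gap, it asserts that a critical point minimizes \(P\) if and only if it maximizes \(P^*\). For a negative gap, it asserts that one of two equivalences holds: the point minimizes \(P\) if and only if it minimizes \(P^*\), or it maximizes \(P\) if and only if it maximizes \(P^*\). The argument given there passes through a classification of critical points, a lemma and three duality theorems.

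That argument also yields the minimum equivalence without further conditions, and this is now known to be false. For counterexamples to triality statements see Voisei & Zălinescu (2011) and Strugariu, Voisei & Zălinescu (2011). The corrected proofs known to us are finite-dimensional and compare the Hessians of \(P\) and \(P^*\). Gao & Wu (2012) and Morales-Silva & Gao (2015) assume a non-singular Hessian, and use the Sherman–Morrison–Woodbury identity or singular value decompositions. Zălinescu (2018) assumes that \(W\) has a positive definite Hessian, and compares the spectra of two operators \(HH^*\) and \(H^*H\).

Here we compare the energies themselves. For convex \(W\) and a non-positive gap, the constitutive equation gives \(P\le P^*\) and the equilibrium equation gives \(P^*\le P\). The extremum principles follow by choosing pairs that satisfy one of these two equations. Degenerate critical points and infinite dimensions need no separate treatment.

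Several ingredients are old. The minimax principle is due to Gao & Strang (1989); see also Zălinescu (2018, Proposition 2). Viewing two energies as partial suprema of one Lagrangian goes back to Toland (1979) and Auchmuty (1983), and underlies Gao's own argument for the maximum equivalence. Moving local extrema along subgradients is familiar in d.c. programming (Pham Dinh & Le Thi 1997). Gao & Wu (2012) observed, using Hessians, that minimality forces a rank condition on the derivative of \(\Lambda\). What we add is a direct proof of the either–or statement, a first-order treatment of the minimum principle, and an example showing that continuity of the stress is needed.

Section 2 fixes the notation, and Section 3 proves the two inequalities. Section 4 contains the extremum principles and ends with the triality theorem, Theorem 4. Its proof needs only Lemma 1, Theorem 1 and the first half of Theorem 2. The remaining results of that section say when each of the two equivalences holds. Section 5 gives the examples.

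## 2. The primal problem and the gap function

Let \(\mathcal U,\mathcal E,\mathcal E^*\) be real topological vector spaces, with a separating bilinear pairing \(\langle\cdot,\cdot\rangle\) on \(\mathcal E\times\mathcal E^*\). We write \(\sigma\) for the dual variable. Fix \(\mu\in\mathcal E\), a linear functional \(F\) on \(\mathcal U\), and a continuous quadratic operator \(\Lambda:\mathcal U\to\mathcal E\). Thus \(\Lambda u=\Lambda_0+\Lambda_1u+B(u,u)\), with \(\Lambda_0\) constant, \(\Lambda_1\) linear and \(B\) symmetric bilinear, and
\[
\Lambda(u+v)=\Lambda u+\Lambda_t(u)v+B(v,v),\qquad \Lambda_t(u)v:=\Lambda_1v+2B(u,v). \tag{2}
\]
Boundary conditions are built into \(\mathcal U\), after a translation if they are inhomogeneous. The gap function is
\[
G(v,\sigma)=\langle B(v,v),\sigma\rangle. \tag{3}
\]

In the convex case \(W:\mathcal E\to\mathbb R\cup\{+\infty\}\) is proper and equal to its biconjugate, where \(W^*(\sigma)=\sup_p\{\langle p,\sigma\rangle-W(p)\}\). In the concave case \(-W\) has these properties, and \(W^*\) is defined by the infimum. Wherever \(W\) has a Gâteaux derivative in \(\mathcal E^*\), we define the stress
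\[
s(u)=DW(\Lambda u-\mu).
\]
Some results use the following assumption at a point \(\bar u\).

**(A)** The stress \(s\) is defined near \(\bar u\) and is continuous at \(\bar u\).

In finite dimensions, (A) holds whenever \(W\) is differentiable near \(\Lambda\bar u-\mu\), because the gradient of a differentiable convex function is continuous (Rockafellar 1970, Theorem 25.5).

## 3. The Lagrangian and its critical points

The Lagrangian of (1) is
\[
L(u,\sigma)=\langle\Lambda u-\mu,\sigma\rangle-W^*(\sigma)-F(u). \tag{4}
\]
A pair \((u,\sigma)\) is a *critical point* if it satisfies the constitutive equation
\[
W(\Lambda u-\mu)+W^*(\sigma)=\langle\Lambda u-\mu,\sigma\rangle \tag{5}
\]
and the equilibrium equation
\[
\langle\Lambda_t(u)v,\sigma\rangle=F(v)\qquad\forall v\in\mathcal U. \tag{6}
\]
Where \(W^*\) is Gâteaux differentiable, as it is in Gao (1998), these equations say exactly that both partial derivatives of \(L\) vanish. Where \(s(u)\) is defined, it is the unique solution \(\sigma\) of (5).

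Let \(\mathcal E_+^*\) be the set of \(\sigma\) for which (6) has a solution \(u\) and \(G(v,\sigma)\ge0\) for all \(v\). Define \(\mathcal E_-^*\) in the same way with \(G(v,\sigma)\le0\). As in Gao (1998, equation (48)), the pure complementary energy is
\[
P^*(\sigma)=\begin{cases}\inf_{u\in\mathcal U}L(u,\sigma),&\sigma\in\mathcal E_+^*,\\[2pt] \sup_{u\in\mathcal U}L(u,\sigma),&\sigma\in\mathcal E_-^*.\end{cases} \tag{7}
\]
The next proof shows that the two formulae agree where both apply.

**Lemma 1** (Comparison of the energies). *Let \(W\) be convex. Then \(L(u,\sigma)\le P(u)\), with equality if and only if (5) holds.*

*If \(\sigma\in\mathcal E_-^*\) and \((u,\sigma)\) satisfies (5), then*
\[
P(u)\le P^*(\sigma). \tag{8}
\]
*If \(\sigma\in\mathcal E_+^*\cup\mathcal E_-^*\) and \((u,\sigma)\) satisfies (6), then*
\[
P^*(\sigma)\le P(u), \tag{9}
\]
*with equality in (9) if and only if \((u,\sigma)\) is a critical point.*

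*Proof.* The first assertion is the Fenchel–Young inequality. Under (5) it gives \(P(u)=L(u,\sigma)\), and (8) follows from (7).

Under (6), the expansion (2) gives \(L(u+v,\sigma)=L(u,\sigma)+G(v,\sigma)\) for all \(v\). Hence \(P^*(\sigma)=L(u,\sigma)\) in both cases of (7). The first assertion now gives (9) and its case of equality. ∎

In particular, \(P(\bar u)=P^*(\bar\sigma)\) at every critical point with \(\bar\sigma\in\mathcal E_+^*\cup\mathcal E_-^*\). This common value is finite by (5).

## 4. The extremum principles

Throughout this section \((\bar u,\bar\sigma)\) is a critical point of \(L\).

**Theorem 1** (Minimax principle). *If \(W\) is convex and \(\bar\sigma\in\mathcal E_+^*\), then \(\bar u\) minimizes \(P\) on \(\mathcal U\), and \(\bar\sigma\) maximizes \(P^*\) on \(\mathcal E_+^*\).*

*Proof.* For \(u\in\mathcal U\) and \(\sigma\in\mathcal E_+^*\), definition (7) and Lemma 1 give
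\[
P^*(\sigma)\le L(\bar u,\sigma)\le P(\bar u)=P^*(\bar\sigma)\le L(u,\bar\sigma)\le P(u).\qquad ∎
\]

**Theorem 2** (Maximum principle). *Let \(W\) be convex, let \(\bar\sigma\) be interior to \(\mathcal E_-^*\), and assume (A). If \(\bar\sigma\) is a local maximizer of \(P^*\), then \(\bar u\) is a local maximizer of \(P\). The converse holds if (6) has solutions \(u=t(\sigma)\) with \(t(\sigma)\to\bar u\) as \(\sigma\to\bar\sigma\).*

*Proof.* If \(\bar\sigma\) is a local maximizer, then for \(u\) near \(\bar u\), (A) and (8) give
\[
P(u)\le P^*(s(u))\le P^*(\bar\sigma)=P(\bar u).
\]
If \(\bar u\) is a local maximizer, then for \(\sigma\) near \(\bar\sigma\), (9) gives
\[
P^*(\sigma)\le P(t(\sigma))\le P(\bar u)=P^*(\bar\sigma).\qquad ∎
\]

The next theorem is not needed for the triality theorem. It identifies the condition missing from the minimum principle.

**Theorem 3** (Minimum principle). *Let \(\mathcal U,\mathcal E\) be Banach spaces, let \(\mathcal E^*\) be the normed dual of \(\mathcal E\), and let \(W\) be convex. Suppose that \(G(v,\bar\sigma)\le-c\|v\|^2\) for all \(v\), with \(c>0\). Suppose also that \(DW\) maps a neighbourhood of \(\Lambda\bar u-\mu\) homeomorphically onto a neighbourhood of \(\bar\sigma\). Then both directions of Theorem 2 apply, and any two of the following statements imply the third:*

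*(i) \(\bar u\) is a local minimizer of \(P\);*

*(ii) \(\bar\sigma\) is a local minimizer of \(P^*\);*

*(iii) \(K=\Lambda_t(\bar u)\) is an isomorphism of \(\mathcal U\) onto \(\mathcal E\).*

*If \(\dim\mathcal U=\dim\mathcal E<\infty\), then (i) and (ii) are equivalent.*

*Proof.* Assumption (A) clearly holds. For \(\sigma\) near \(\bar\sigma\) we have \(-2G(v,\sigma)\ge c\|v\|^2\). With \(u=\bar u+w\), equation (6) becomes
\[
-2\langle B(w,v),\sigma\rangle=\langle Kv,\sigma-\bar\sigma\rangle\qquad\forall v.
\]
The left side is an inner product that defines an equivalent norm on \(\mathcal U\), so the Riesz theorem provides a solution \(w\). Taking \(v=w\) gives \(c\|w\|\le\|K\|\,\|\sigma-\bar\sigma\|\). Thus all the hypotheses of Theorem 2 hold.

*(i) and (iii) imply (ii).* By the inverse function theorem applied to \(\Lambda\), the map \(s\) sends small neighbourhoods of \(\bar u\) onto neighbourhoods of \(\bar\sigma\). There (8) gives \(P^*(s(u))\ge P(u)\ge P(\bar u)=P^*(\bar\sigma)\).

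*(ii) and (iii) imply (i).* For \(u\) near \(\bar u\) the operator \(\Lambda_t(u)\) is invertible. The functional \(\sigma_u=F\circ\Lambda_t(u)^{-1}\) solves (6) and tends to \(\bar\sigma\) as \(u\to\bar u\). So (9) gives \(P(u)\ge P^*(\sigma_u)\ge P^*(\bar\sigma)=P(\bar u)\).

*(i) implies that \(K\) is bounded below.* Otherwise there are vectors \(v_j\) with \(\|v_j\|=j^{-1}\) and \(\|Kv_j\|\le j^{-2}\). Then \(q_j=Kv_j+B(v_j,v_j)\) is \(O(j^{-2})\). Convexity of \(W\) and (6) give
\[
P(\bar u+v_j)-P(\bar u)\le G(v_j,\bar\sigma)+\langle q_j,s(\bar u+v_j)-\bar\sigma\rangle\le-cj^{-2}+o(j^{-2}),
\]
which contradicts (i).

*(ii) implies that \(K\) has dense range.* Otherwise some \(\eta\ne0\) in \(\mathcal E^*\) vanishes on this range. For small \(\varepsilon\neq0\) the pair \((\bar u,\bar\sigma+\varepsilon\eta)\) satisfies (6) but not (5). Lemma 1 gives \(P^*(\bar\sigma+\varepsilon\eta)<P(\bar u)=P^*(\bar\sigma)\), which contradicts (ii).

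The last two steps show that (i) and (ii) together imply (iii). In equal finite dimensions, each of (i) and (ii) alone implies (iii), and hence implies the other. ∎

In finite dimensions, the hypotheses of Theorem 3 hold if \(G(\cdot,\bar\sigma)\) is negative definite and the convex function \(W\) is differentiable and strictly convex near \(\Lambda\bar u-\mu\). Indeed, \(DW\) is then continuous and injective there, hence open by invariance of domain.

We now come to the main theorem. Its conclusions correspond to (62)–(65) of Gao (1998).

**Theorem 4** (Triality theorem). *Let \(\mathcal U_b\times\mathcal E_b^*\) be a neighbourhood of \((\bar u,\bar\sigma)\) that contains no other critical point of \(L\).*

*(a) If \(W\) is convex and \(\bar\sigma\in\mathcal E_+^*\), then both of the following hold, and in particular they are equivalent:*
\[
P(\bar u)=\inf_{\mathcal U_b}P,\qquad P^*(\bar\sigma)=\sup_{\mathcal E_b^*\cap\mathcal E_+^*}P^*.
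\]

*(b) If \(W\) is concave and \(\bar\sigma\in\mathcal E_-^*\), then likewise*
\[
P(\bar u)=\sup_{\mathcal U_b}P,\qquad P^*(\bar\sigma)=\inf_{\mathcal E_b^*\cap\mathcal E_-^*}P^*.
\]

*(c) Suppose that \(W\) is convex and \(\mathcal E_b^*\subset\mathcal E_-^*\), or that \(W\) is concave and \(\mathcal E_b^*\subset\mathcal E_+^*\). Assume (A), and assume that \(G(\cdot,\bar\sigma)\) is not identically zero (for example, that \(G(\bar u,\bar\sigma)\ne0\)). Then at least one of the following equivalences holds:*
\[
P(\bar u)=\inf_{\mathcal U_b}P\iff P^*(\bar\sigma)=\inf_{\mathcal E_b^*}P^*, \tag{10}
\]
\[
P(\bar u)=\sup_{\mathcal U_b}P\iff P^*(\bar\sigma)=\sup_{\mathcal E_b^*}P^*. \tag{11}
\]

*Proof.* Replacing \((W,F,\sigma)\) by \((-W,-F,-\sigma)\) preserves (5) and (6), and changes the signs of \(P\), \(L\), \(G\) and \(P^*\). We may therefore assume that \(W\) is convex. Part (a), and with it (b), follows from Theorem 1.

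For (c), suppose that (11) fails. Then one of its two sides is true. In either case \(\bar u\) is a local maximizer of \(P\), by the first half of Theorem 2. Choose an open neighbourhood \(O\subset\mathcal U_b\) of \(\bar u\) such that \(P\le P(\bar u)\) on \(O\) and \(s(O)\subset\mathcal E_b^*\). We show that both sides of (10) are false, so that (10) holds. Since \(G(\cdot,\bar\sigma)\not\equiv0\), we have \(\mathcal U\ne\{0\}\) and \(\bar\sigma\ne0\).

Take \(u\in O\) with \(u\ne\bar u\). If \(P(u)=P(\bar u)\), then on \(O\)
\[
L(\cdot,s(u))\le P(\cdot)\le P(u)=L(u,s(u)).
\]
So the derivative of the quadratic function \(L(\cdot,s(u))\) vanishes at \(u\). This makes \((u,s(u))\) a second critical point in \(\mathcal U_b\times\mathcal E_b^*\), which is excluded. Hence \(P(u)<P(\bar u)\), and the left side of (10) is false.

For \(\sigma=\lambda\bar\sigma\), equation (6) reads \(\langle\Lambda_t(u)v,\bar\sigma\rangle=\lambda^{-1}F(v)\) for all \(v\). This condition is affine in \((u,\lambda^{-1})\). It is satisfied by \((\bar u,1)\), and it is solvable for some \(\lambda\ne1\) because \(\mathcal E_b^*\subset\mathcal E_-^*\). It therefore has a line of solutions \(u_\lambda=\bar u+(\lambda^{-1}-1)z\), with \(z\) fixed. For \(\lambda\ne1\) close to \(1\), the pair \((u_\lambda,\lambda\bar\sigma)\) lies in \(O\times\mathcal E_b^*\) and differs from \((\bar u,\bar\sigma)\), so it is not critical. By Lemma 1,
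\[
P^*(\lambda\bar\sigma)<P(u_\lambda)\le P(\bar u)=P^*(\bar\sigma),
\]
and the right side of (10) is false. ∎

## 5. An application and three counterexamples

### 5.1 The double-well bar

Let \(\mathcal U=\{u\in W^{1,\infty}(0,1):u(0)=0\}\) and \(\mathcal E=\mathcal E^*=L^\infty(0,1)\), with the norm topologies and the pairing \(\int_0^1p\sigma\,dx\). For \(\tau\in L^\infty(0,1)\), put
\[
\Lambda u=\tfrac12u_x^2,\qquad W(p)=\tfrac12\int_0^1p^2\,dx,\qquad F(u)=\int_0^1\tau u_x\,dx.
\]
Then \(s(u)=\frac12u_x^2-\mu\) is continuous. Consider a critical point with \(\operatorname{ess\,sup}\bar\sigma<0\). Near \(\bar\sigma\), equation (6) has the unique solution \(t(\sigma)(x)=\int_0^x\tau/\sigma\), which depends continuously on \(\sigma\), and the gap function is negative. By Theorem 2, \(\bar u\) is a local maximizer of \(P\) exactly when \(\bar\sigma\) is a local maximizer of \(P^*\).

### 5.2 The sign of the gap function

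The printed theorem tests only the sign of the number \(G(\bar u,\bar\sigma)\), although the results quoted in its proof require a sign for all \(u\). Take \(\mathcal U=\mathcal E=\mathbb R\), \(\Lambda u=\frac12u^2\), \(W(p)=\frac12p^2\), \(\mu=1\) and \(F=0\). Then
\[
P(u)=\tfrac12(\tfrac12u^2-1)^2,\qquad P^*(\sigma)=-\sigma-\tfrac12\sigma^2,\qquad G(v,\sigma)=\tfrac12\sigma v^2.
\]
At the isolated critical point \((0,-1)\) we have \(G(\bar u,\bar\sigma)=0\), so the printed condition \(G(\bar u,\bar\sigma)\ge0\) is met. Yet \(\bar\sigma\) maximizes \(P^*\), while \(\bar u\) is a strict local maximizer of \(P\). Thus the printed minimax equivalence is false.

At the critical point \((\sqrt2,0)\) we have \(\bar\sigma\in\mathcal E_+^*\), and \(\bar u\) minimizes \(P\). However, \(P^*\) has no local maximum at \(0\) on the whole line. So the restriction to \(\mathcal E_+^*\) in Theorem 4(a) is also needed.

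### 5.3 Continuity of the stress

We show that Theorem 4(c) is false without (A). Let \(\mathcal U=\mathbb R\), \(\mathcal E=L^1(0,1)\times\mathbb R\) and \(\mathcal E^*=L^\infty(0,1)\times\mathbb R\), with the norm topologies. Put \(k(x)=x^{-1/2}\) and \(V(y)=(1+|y|^3)^{1/3}-1\), and set
\[
\Lambda u=(uk,\tfrac12u^2),\qquad \mu=(0,\tfrac12),\qquad F=0,\qquad W(q,r)=\int_0^1V(q)\,dx+\tfrac12r^2.
\]
The function \(V'\) is continuous, bounded and strictly increasing. Hence \(W\) is continuous, Gâteaux differentiable and strictly convex. For \(|\eta|\le1\) we have \(V^*(\eta)=1-(1-|\eta|^{3/2})^{2/3}\). So \(W^*\) is differentiable at each \(\sigma=(\eta,\rho)\) with \(\|\eta\|_\infty<1\), and there
\[
L(u,\sigma)=\int_0^1\bigl(uk\eta-V^*(\eta)\bigr)\,dx+\tfrac12\rho u^2+\tfrac18-\tfrac12(\rho+\tfrac12)^2.
\]
The pair \(\bar u=0\), \(\bar\sigma=(0,-\frac12)\) is critical, with value \(\frac18\). With \(\delta=10^{-4}\), take
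\[
\mathcal U_b=(-1,1),\qquad \mathcal E_b^*=\{(\eta,\rho):\|\eta\|_\infty<\delta,\ |\rho+\tfrac12|<\tfrac14\}.
\]
On \(\mathcal E_b^*\) we have \(G(v,\sigma)=\frac12\rho v^2\le-\frac18v^2\), so \(\mathcal E_b^*\subset\mathcal E_-^*\).

For \(0<|u|<1\) we have \(|uk|\ge1\) on \((0,u^2)\). Since \(V(1)=2^{1/3}-1>\frac14\), it follows that
\[
P(u)\ge V(1)u^2+\tfrac18(u^2-1)^2>\tfrac18. \tag{12}
\]
For \(|\eta|\le\delta\) we have \(y\eta-V^*(\eta)\le\min\{\delta|y|,\frac13|y|^3\}\), because \(V^*\ge0\) and \(V(y)\le\frac13|y|^3\). Use the first bound for \(x<u^2/\delta\) and the second for larger \(x\). The integral in \(L\) is then at most \(\frac83\sqrt\delta\,u^2\le\frac18u^2\). Hence
\[
P^*(\sigma)\le\tfrac18-\tfrac12(\rho+\tfrac12)^2\qquad\text{on }\mathcal E_b^*. \tag{13}
\]

A critical point in \(\mathcal U_b\times\mathcal E_b^*\) has \(P(u)=P^*(\sigma)\). By (12) and (13), it must have \(u=0\) and so \(\sigma=s(0)=\bar\sigma\). Thus every hypothesis of Theorem 4(c) holds except (A), which fails because \(\|V'(uk)\|_\infty=1\) for all \(u\ne0\).

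By (12), \(\bar u\) minimizes \(P\) on \(\mathcal U_b\) and does not maximize it. By (13), \(\bar\sigma\) maximizes \(P^*\) on \(\mathcal E_b^*\) and does not minimize it. Both (10) and (11) are therefore false.

### 5.4 Unequal dimensions

The following example is of a known type; compare Voisei & Zălinescu (2011) and Gao & Wu (2012). Take \(\mathcal U=\mathbb R^2\), \(\mathcal E=\mathbb R\), \(\Lambda u=\frac12|u|^2\), \(W(p)=\frac12p^2\), \(\mu=3\) and \(F(u)=2u_1\). The pair \(\bar u=(-2,0)\), \(\bar\sigma=-1\) is critical.

Here \(P^*(\sigma)=-2/\sigma-3\sigma-\frac12\sigma^2\) has a strict local minimum at \(\bar\sigma\), whereas the Hessian of \(P\) at \(\bar u\) is \(\operatorname{diag}(3,-1)\). So (10) fails on small neighbourhoods, as Theorem 3 predicts.

The example also shows that Theorem 4(c) cannot be strengthened to say that the critical point either minimizes both energies or maximizes both. That stronger assertion, made in the abstract and in Theorem 9 of Gao (1998), is false.

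## 6. Concluding remark

Linearity of \(F\) is essential to our argument only in the construction of the line \(u_\lambda\) in Theorem 4(c). If \(F\) is continuous and quadratic, replace \(F(v)\) by \(DF(u)v\) in (6), and subtract the quadratic part of \(F\) from \(G\). Lemma 1 and Theorems 1–3 then hold with the same proofs, using \(\sigma_u=DF(u)\circ\Lambda_t(u)^{-1}\). This recovers the minimax principle, the maximum principle and the equal-dimension minimum principle of Gao & Wu (2012), without their assumptions of twice differentiability and a non-singular Hessian.
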